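# THE SEMISMOOTH NEWTON METHOD FOR THE LAPLACIAN WITH A STRONGLY PENALIZED GRADIENT CONSTRAINT CAN CYCLE IN EVERY $H^1$-NEIGHBORHOOD OF THE SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational and quasi-variational inequalities with a constraint $|\nabla u|\le\varphi$ are commonly solved by quadratic penalization and a semismooth Newton iteration. It is shown that, for the Laplacian in dimension $l\ge2$, the undamped iteration is not locally convergent in $H_0^1$ once the penalty parameter exceeds a threshold depending only on $l$. For every bounded Lipschitz domain, bounded right-hand side, and uniformly positive Lipschitz bound $\varphi$, the iteration then has nonconstant periodic orbits arbitrarily close to the solution in $W^{1,q}$, for each $q<\infty$. This occurs although the problem is strongly convex and the Newton derivatives are uniformly invertible in $H^1_0$. Consequently, for conforming discretizations, the number of steps needed to halve the error has no mesh-independent bound on any fixed $H^1$-ball around the solution. The orbits are constructed by convex integration.

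**Key words.** gradient constraint, semismooth Newton method, norm gap, periodic orbit, mesh independence, convex integration

**AMS subject classifications.** 49M15, 49J40, 65J15, 65K15, 35J62

## 1. Introduction.

Pointwise bounds on the gradient occur in models of elastoplastic torsion, sandpiles, and superconductors; see the survey [17]. In [12], Hintermüller and Rautenberg reduce a quasi-variational inequality of this kind to a sequence of variational inequalities with constraints $|\nabla u|\le\varphi$. Each constraint is replaced by a quadratic penalty with a parameter $\gamma\to\infty$, and each penalized problem is solved by a semismooth Newton method with full steps. Related path-following schemes are developed in [11].

The iteration counts reported in [12] hardly depend on the mesh. Such behavior is usually explained by local convergence in function space [9, 13, 18], but that theory does not apply here. The penalty term is shown to be Newton differentiable only with a loss of integrability [12, Corollary A.3], and the linear solve does not recover this loss. Section 7 of [12] points out this norm gap and asks whether a lifting step, as in [10], could close it.

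A norm gap obstructs the proof of a *superlinear rate*, but one might still expect the iteration to converge. We therefore ask a more basic question: *does the Newton iteration converge at all when it is started close enough to the solution?* We study the most favorable case, the Laplacian. There every Newton step is a uniformly elliptic problem, and the solution is the only fixed point.

The available results do not decide this question. After discretization the method is locally superlinearly convergent, with constants that may depend on the mesh; see [2] for the analogous situation in elastoplasticity. For related strongly monotone equations, sufficient damping gives convergence in function space [8]. Growth of iteration counts under refinement is studied for primal-dual active set methods in [16]. Active set methods are also known to cycle on particular finite dimensional problems [1, 4], but there local convergence keeps the cycles away from the solution.

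We show that the answer is negative (Theorem 5.3). There are $n$ and $\gamma_0$, depending only on the dimension $l\ge2$, with the following property. Let $\gamma\ge\gamma_0$, and let the solution have a critical point near which its gradient and $\varphi$ are continuous. This is automatic for a Lipschitz domain, a bounded load, and a Lipschitz bound. Then the iteration has nonconstant $n$-periodic orbits in every $W^{1,q}$-neighborhood of the solution, for each $q<\infty$. In these norms, therefore, no local convergence theorem holds, at any rate of convergence. We know of no earlier result on Newton cycles accumulating at the solution of a strongly convex variational problem. For $q=\infty$ we prove less: for continuous $\varphi$ and a $C^1$ solution with a free boundary, the Newton map is unbounded on every $W^{1,\infty}$-ball around the solution.

The proof regards a whole cycle as one solution of a system of $n$ equations and solves this system by convex integration. The plane waves and the Baire argument are standard; we follow Kirchheim [14] and De Lellis and Székelyhidi [5]. The idea of a chain of laminations that returns to its starting set comes from the $T_4$-configurations used by Müller and Šverák [15]; see [3] for convex integration applied to the $p$-Laplacian. Our contribution is the construction of such a chain for the Newton iteration. It rests on the observation that a thin layer in which one iterate violates the constraint carries a large tangential flux in the next step.

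Section 2 defines the Newton map. Section 3 reduces the existence of cycles to a finite dimensional property. Section 4 analyzes thin layers, and section 5 verifies that property and proves the main theorem. Discretizations and the case $q=\infty$ are treated in section 6, and section 7 lists what remains open. Appendix A contains a regularity result.

**Notation.** We write $|\cdot|_X$ for the norm of a space $X$, $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $B_r(x)$ for open balls, and "co" for the convex hull. For a unit vector $e\in\mathbb R^l$ we set $\Pi_e=I-ee^{\mathrm T}$.

## 2. Problem formulation.

Let $\Omega\subset\mathbb R^l$, $l\ge2$, be a bounded domain, and let $W=H_0^1(\Omega)$ with $|v|_W=|\nabla v|_{L^2(\Omega)}$. Fix $f\in W'$ and $\varphi\in L^\infty(\Omega)$ with $\varphi\ge\nu>0$. For $\gamma>0$, let $u_\gamma$ be the unique solution of

$$(\mathrm P_\gamma)\qquad \min\ \frac12\int_\Omega|\nabla u|^2\,\mathrm dx-(f,u)+\frac\gamma2\int_\Omega\big((|\nabla u|-\varphi)^+\big)^2\,\mathrm dx\quad\text{over }u\in W.$$

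This is the subproblem of [12, Algorithm 2] for $p=2$.

For $|\xi|\le1$ set $P(\xi)=0$ and $G(\xi)=0$. For $|\xi|>1$ and $\kappa=1/|\xi|$ set

$$P(\xi)=(1-\kappa)\xi,\qquad G(\xi)=(1-\kappa)I+\kappa^3\xi\xi^{\mathrm T}.$$

Then $G$ is the Newton derivative of $P$ from [12, Theorem A.2], and $0\le G\le I$. The linearization $T(\xi,\eta):=P(\xi)+G(\xi)(\eta-\xi)$ vanishes for $|\xi|\le1$, while

$$T(\xi,\eta)=(1-\kappa)\eta-\kappa(1-\kappa^2\,\xi\cdot\eta)\,\xi\qquad\text{for }|\xi|>1.\tag{2.1}$$

We have $|T(\xi,\eta)|\le1+|\eta|$, and $T$ is continuous at $(\xi,\eta)$ whenever $|\xi|\ne1$ or $\xi=\eta$. For $v,w\in W$ define the flux

$$\Sigma(v,w)=\nabla w+\gamma\varphi\,T(\nabla v/\varphi,\nabla w/\varphi).$$

It is affine in $w$ and satisfies

$$\big(\Sigma(v,w)-\Sigma(v,w')\big)\cdot\nabla(w-w')\ge|\nabla(w-w')|^2.\tag{2.2}$$

The optimality condition for $(\mathrm P_\gamma)$ is $-\operatorname{div}\Sigma(u_\gamma,u_\gamma)=f$. The semismooth Newton iteration is $u_{k+1}=N(u_k)$, where $N(v)\in W$ solves

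$$-\operatorname{div}\Sigma(v,N(v))=f.\tag{2.3}$$

By the Lax–Milgram lemma $N$ is defined on all of $W$, and its only fixed point is $u_\gamma$. Our main result uses a single hypothesis on the data.

**H.** There is $x_0\in\Omega$ such that $\varphi$ and $\nabla u_\gamma$ are continuous near $x_0$ and $\nabla u_\gamma(x_0)=0$.

*Example* 1. Hypothesis **H** holds for all $\gamma>0$ if $\Omega$ is a Lipschitz domain, $f\in L^r(\Omega)$ with $r>l$, and $\varphi$ is locally Lipschitz; see Appendix A. This covers elastoplastic torsion and, with $p=2$, all subproblems generated by the data of Examples 1, 3, and 4 in [12].

Some lower bound on $\gamma$ is necessary for cycles to exist.

PROPOSITION 2.1. *For all $v\in W$ we have $|N(v)-u_\gamma|_W\le\gamma|v-u_\gamma|_W$. In particular, the iteration converges globally if $\gamma<1$.*

*Proof.* Let $G_v=G(\nabla v/\varphi)$, and let $\bar G$ be the mean of $G$ along the segment from $\nabla u_\gamma/\varphi$ to $\nabla v/\varphi$. The divergence-free field $\Sigma(v,N(v))-\Sigma(u_\gamma,u_\gamma)$ equals

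$$(I+\gamma G_v)\nabla(N(v)-u_\gamma)+\gamma(\bar G-G_v)\nabla(v-u_\gamma).$$

Test with $N(v)-u_\gamma$ and use $-I\le\bar G-G_v\le I$. ∎

## 3. Cycles as solutions of a differential inclusion.

Fix $n\ge2$ and $\gamma\ge1$, and put $\delta=1/(4\gamma)$. A *state* is an element $Z=(\xi_j,\sigma_j)_j$ of $\mathbb X=(\mathbb R^l\times\mathbb R^l)^n$, with indices taken modulo $n$. It records the gradients and fluxes of $n$ iterates at one point, divided by $\varphi$. A state is *exact* if

$$\sigma_j=\xi_j+\gamma T(\xi_{j-1},\xi_j)\qquad\text{for all }j.$$

Let $\mathcal K$ be the set of exact states with

$$\max_j|\xi_j|<6,\qquad\min_j|\xi_j|<1,\qquad\min_j\big||\xi_j|-1\big|>\delta,\qquad\max_j|\xi_j-\xi_{j-1}|>\delta.\tag{3.1}$$

This set is bounded. By the third condition its closure consists of exact states, and the fourth condition excludes constant orbits.

The jumps allowed across a hyperplane with unit normal $e$ form the subspace

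$$\Lambda_e=\{Z\in\mathbb X:\ \Pi_e\xi_j=0\text{ and }\sigma_j\cdot e=0\text{ for all }j\},$$

and we set $\Lambda=\bigcup_{|e|=1}\Lambda_e$. Given $Z$ and $e$, put $a_j=\Pi_e\xi_j$ and $s_j=\sigma_j\cdot e$. The exact states in $Z+\Lambda_e$ are those whose gradients $\eta_j$ form an $n$-periodic solution of

$$\eta_j=a_j+r_je,\qquad r_j+\gamma\,e\cdot T(\eta_{j-1},\eta_j)=s_j.\tag{3.2}$$

Given $\eta_{j-1}$, the last equation is affine in $r_j$ with slope at least one, so it determines $r_j$. If $|\eta_{j-1}|<1$, then $r_j=s_j$.

LEMMA 3.1. *Let $L\in\mathcal K$ and $|e|=1$. For every sufficiently small $H\in\mathbb X$ there is $L_H\in\mathcal K\cap(L+H+\Lambda_e)$, and $L_H\to L$ as $H\to0$.*

*Proof.* Choose $i$ such that the gradient of $L$ with index $i-1$ has norm less than one. Take $a_j,s_j$ from $L+H$, set $r_i=s_i$, and solve (3.2) for $j=i+1,\dots,i+n-1$. For $H=0$ this reproduces $L$. No gradient of $L$ has norm one, so the result is continuous at $H=0$. Hence, for small $H$, (3.1) holds and $|\eta_{i+n-1}|<1$. The latter gives (3.2) for $j=i$ as well. ∎

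DEFINITION 3.2. *We consider two operations on a state $Z$.*

(a) *A* splitting *replaces $Z$ by two states $A,A'$ with $Z\in[A,A']$ and $A-A'\in\Lambda$.*

(b) *A* shedding at rate $\theta>0$ *replaces $Z$ by the single state $Z+\theta(Z-L)$, where $L\in\mathcal K$ and $Z-L\in\Lambda$.*

*We say that $Z$ can be* carried into *$V\subset\mathbb X$ if some finite tree of operations, possibly empty, starts at $Z$ and has all its final states in $V$. The set of such $Z$ is denoted by $\widehat V$. A bounded open set $V$ is* recurrent *if, for some $\theta>0$, every $Z\in V$ can be carried into $V$ with at least one shedding at rate $\theta$ on each branch.*

A shedding writes $Z$ as a mixture of the exact state $L$, with weight $\theta/(1+\theta)$, and a remainder that still has to be treated.

A *test field* on an open set $D$ is a map $Y=(\nabla v_j,\tau_j)_j$ with $v_j\in C_c^\infty(D)$, $\tau_j\in C_c^\infty(D)^l$, and $\operatorname{div}\tau_j=0$. Test fields have mean zero.

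LEMMA 3.3. *Let $V$ be recurrent. Then $\widehat V$ is bounded and open. For all $Z\in\widehat V$ and $\omega>0$ there is a test field $Y$ on $B_1(0)$ such that $Z+Y$ takes values in $\widehat V$ and the mean of $\operatorname{dist}(Z+Y,\mathcal K)$ is less than $\omega$.*

*Proof. Step* 1: *$\widehat V$ is bounded and open.* Clearly $\widehat V\subset\operatorname{co}(V\cup\mathcal K)$. For openness we use induction on the number of operations. If $Z$ splits into interior points $A,A'$ of $\widehat V$, then $Z+H$ splits into $A+H$ and $A'+H$. If $Z$ sheds $L$ and the outcome $A$ is interior, then $Z+H$ can shed $L_H$, and the outcome tends to $A$ as $H\to0$. In both cases $Z$ is interior.

*Step* 2: *Plane waves.* Let $A,A'\in\widehat V$ with $A-A'=(c_je,d_j)_j\in\Lambda_e$, and let $Z=tA+(1-t)A'$ with $0<t<1$. By definition, $[A,A']\subset\widehat V$. For $\psi\in C_c^\infty(B_1(0))$,

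$$Y=\big(c_j\nabla\psi,\ (e\cdot\nabla\psi)d_j-(d_j\cdot\nabla\psi)e\big)_j$$

is a test field, and it equals $s(A-A')$ wherever $\nabla\psi=se$.

Take $\psi(x)=\zeta(x)h(\lambda x\cdot e)/\lambda$. Here $\zeta$ is a cutoff function with values in $[0,1]$ that equals one on most of the ball. The function $h$ is smooth and periodic, $-t\le h'\le1-t$, and $h'$ equals $1-t$ and $-t$ on intervals filling nearly the fractions $t$ and $1-t$ of a period. For large $\lambda$, the values of $Z+Y$ are arbitrarily close to $[A,A']$ and hence lie in $\widehat V$. They equal $A$ and $A'$ on open sets whose relative measures are arbitrarily close to $t$ and $1-t$.

*Step* 3: *The relaxed distance vanishes.* For $Z\in\widehat V$, let $g(Z)$ be the infimum of the means of $\operatorname{dist}(Z+Y,\mathcal K)$ over all test fields with $Z+Y\in\widehat V$ everywhere. Then $0\le g\le\operatorname{dist}(\cdot,\mathcal K)$, so $g$ is bounded. Fill most of the two open sets of Step 2 with finitely many disjoint balls, and add rescaled, nearly optimal test fields for $A$ and $A'$ on them. This gives

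$$g(Z)\le tg(A)+(1-t)g(A').\tag{3.3}$$

Now let $A=Z+\theta(Z-L)\in\widehat V$ result from a shedding. Every point of the open segment $(L,A)$ can be carried to $A$ by a shedding, so it lies in $\widehat V$. Letting $A'$ tend to $L$ along this segment in (3.3), we obtain $g(Z)\le g(A)/(1+\theta)$. By Definition 3.2, it follows that

$$\sup_{\widehat V}g\le\sup_Vg\le(1+\theta)^{-1}\sup_Vg,$$

where $\theta$ is now the rate in the definition of recurrence. Thus $g=0$. ∎

PROPOSITION 3.4. *Let $V$ be recurrent and $D$ a ball. Let $\varphi\in C(\bar D)$ be positive, and let $Z_0\in C(\bar D;\mathbb X)$ satisfy $Z_0/\varphi\in\widehat V$ on $\bar D$. Let $X_0$ be the set of test fields $Y$ on $D$ with $(Z_0+Y)/\varphi\in\widehat V$ on $\bar D$, and let $X$ be its weak closure in $L^2(D;\mathbb X)$. Then the fields $Y\in X$ with $(Z_0+Y)/\varphi\in\overline{\mathcal K}$ a.e. are weakly dense in $X$.*

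*Proof.* The set $X$ is bounded in $L^\infty$, so it is compact and metrizable in the weak $L^2$ topology. Put

$$\mathcal I(Y)=\int_D\operatorname{dist}\big((Z_0+Y)/\varphi,\mathcal K\big)\,\mathrm dx.$$

*Step* 1: *Every $Y\in X$ is a weak limit of fields $Y_i\in X_0$ with $\mathcal I(Y_i)\to0$.* By a diagonal argument we may assume $Y\in X_0$. Let $U=(Z_0+Y)/\varphi$ and $\omega>0$. For $x\in D$, let $Y_x$ be the field of Lemma 3.3 for the state $U(x)$. The range of $U(x)+Y_x$ is a compact subset of $\widehat V$. Hence, for all small $r$, the map

$$y\mapsto U(y)+\frac{\varphi(x)}{\varphi(y)}\,Y_x\Big(\frac{y-x}r\Big)$$

sends $B_r(x)$ into $\widehat V$ and has mean distance less than $\omega$ from $\mathcal K$.

By Vitali's covering theorem, finitely many disjoint balls of this kind, with radii less than $\omega$, cover $D$ up to measure $\omega$. Adding the corresponding fields $\varphi(x)Y_x((\cdot-x)/r)$ to $Y$ gives $Y_\omega\in X_0$ with $\mathcal I(Y_\omega)\le C\omega$. The increments are uniformly bounded and have mean zero on each ball, so $Y_\omega\rightharpoonup Y$ as $\omega\to0$.

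*Step* 2: *Conclusion.* The $L^2$ norm is lower semicontinuous on $X$, so its points of continuity are dense by Baire's theorem. At such a point the convergence in Step 1 is strong, and therefore $\mathcal I(Y)=0$. ∎

## 4. Thin layers.

We now examine the recursion (3.2) for small tangential gradients. Define

$$Q_\kappa(a,a')=|a'|^2-2\kappa^2a\cdot a'+\kappa^2(2\kappa-1)|a|^2,$$

and note that $Q_1(a,a')=|a'-a|^2$.

LEMMA 4.1. *Let $|e|=1$, let $a,a'\perp e$ with $|a|,|a'|\le\alpha\le1/2$, and let $|s|\le1\le\gamma$. Suppose that $\eta=a+re$ has $\kappa:=1/|\eta|<1$, and that $\eta'=a'+r'e$ satisfies $r'+\gamma e\cdot T(\eta,\eta')=s$. Then, with absolute constants,*

$$|\eta'|^2=1+Q_\kappa(a,a')+O(\alpha^4+\gamma^{-1}),\tag{4.1}$$

$$|\eta'|\le\frac{\gamma+|s|}{\gamma+1}+O(\alpha^2),\tag{4.2}$$

$$T(\eta,\eta')=(1-\kappa)(a'-\kappa a)+O(\alpha^3+\gamma^{-1}).\tag{4.3}$$

*Proof.* Reversing $e$ if necessary, we may assume $r>0$, so that $\kappa r=(1-\kappa^2|a|^2)^{1/2}$. From (2.1),

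$$r'=\frac{s+\gamma\kappa r(1-\kappa^2a\cdot a')}{1+\gamma(1-\kappa^3|a|^2)}.$$

Thus $r'=(s+\gamma)/(1+\gamma)+O(\alpha^2)$, which gives (4.2). Expanding further,

$$r'^2=1-\kappa^2|a|^2-2\kappa^2a\cdot a'+2\kappa^3|a|^2+O(\alpha^4+\gamma^{-1}),$$

which gives (4.1). Finally, $e\cdot T(\eta,\eta')=(s-r')/\gamma$ and $\kappa\,\eta\cdot\eta'=1+O(\alpha^2+\gamma^{-1})$. Inserting the latter into the tangential part of (2.1) yields (4.3). ∎

By (4.3), a layer with $\kappa$ well below one carries a tangential flux of order $\gamma\alpha$. By (4.1), the layer tends to remain active in later steps, and by (4.2) it becomes inactive when $|s|<1$ and two successive tangential gradients vanish. We therefore need a periodic pattern of gradients that offers fluxes in all directions and also switches off every layer that is used.

LEMMA 4.2. *There exist $m\in\mathbb N$, an $m$-periodic sequence $\{z_j\}\subset\mathbb R^l$ with $|z_j|\le1$, a finite set $E$ of unit vectors, and $\mu_1,\mu_2\in(1/5,4/5)$ with the following properties. Call $j$ a* pause *for $e$ if $\Pi_ez_{j-1}=\Pi_ez_j=0$.*

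(a) *Every $e\in E$ has a pause.*

(b) *If $j$ is not a pause for $e\in E$, then $Q_\mu(\Pi_ez_{j-1},\Pi_ez_j)\ne0$ for $\mu\in\{\mu_1,\mu_2,1\}$.*

(c) *For every $j$, the origin is an interior point of the convex hull of the vectors*

$$b_j(e,\mu):=(1-\mu)\Pi_e(z_j-\mu z_{j-1}),\qquad e\in E,\quad\mu\in\{\mu_1,\mu_2\}.$$

(d) *The differences $z_j-z_{j-1}$ are not all parallel.*

*Proof. Step* 1: *Choice of $E$.* Let $\mathcal P$ be the compact set of pairs $(z,z')$ with $1/2\le|z|,|z'|\le1$ for which either $z'=z/2$ or the angle between $z$ and $z'$ lies in $[\pi/4,3\pi/4]$. For such a pair, $v_1=z'-z/4$ and $v_2=z'-3z/4$ are nonzero and are not positive multiples of each other.

If $y\ne-v$ are unit vectors, there is a unit vector $e$ with $y\cdot\Pi_ev=|y+v|^2/4>0$. Indeed, take $e$ parallel to $y-v$, or $e\perp v$ if $y=v$. Hence no closed half-space bounded by a hyperplane through the origin contains all the vectors $\Pi_ev_i$ with $|e|=1$ and $i=1,2$. The origin is therefore interior to the convex hull of finitely many of them. This property is stable under small perturbations, so by compactness one finite set $E=\{e_1,\dots,e_M\}$ serves all pairs in $\mathcal P$.

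*Step* 2: *Choice of the sequence.* Let $m=3M$ and $e_{M+1}=e_1$, and let one period of $\{z_j\}$ be

$$e_1,\ \tfrac12e_1,\ h_1,\ e_2,\ \tfrac12e_2,\ h_2,\ \dots,\ e_M,\ \tfrac12e_M,\ h_M.$$

Choose the direction of $h_i$ to make angles in $[\pi/4,3\pi/4]$ with both $e_i$ and $e_{i+1}$. A bisector of the larger angle between the lines they span will do. Choose $|h_i|\in[1/2,1]$ so that neither $h_i-e_i/2$ nor $e_{i+1}-h_i$ is parallel to an element of $E$. This excludes finitely many lengths.

Then (a) and (d) hold. For $e\in E$, the difference $\Pi_e(z_j-z_{j-1})$ vanishes only at a pause, which is (b) for $\mu=1$. All consecutive pairs lie in $\mathcal P$, so (c) holds for $(\mu_1,\mu_2)$ near $(1/4,3/4)$. Finally, $\mu\mapsto Q_\mu(a,a')$ is a nonzero polynomial unless $a=a'=0$, so (b) excludes only finitely many values of $\mu_1$ and $\mu_2$. ∎

## 5. Construction of cycles.

Fix the objects of Lemma 4.2, and fix $R$ such that the convex hull of the vectors $Rb_j(e,\mu)$ contains $B_7(0)$ for every $j$. In this section the constants in $O(\cdot)$ depend only on these choices, and hence only on $l$.

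We choose three parameters in the following order: a large multiple $n\ge2m$ of $m$, a small $\epsilon\in(0,1/n]$, and a large $\gamma_0\ge\epsilon^{-6}$. For $\gamma\ge\gamma_0$ we set

$$\theta=\frac R{\gamma\epsilon}.$$

Thus $\gamma^{-2/3}\le\epsilon^4$ and $\theta=O(\epsilon^5)$.

The next lemma resets one large flux $\sigma_k$ to a prescribed value, at the price of making $\sigma_{k-1}$ large.

LEMMA 5.1. *Let $\epsilon$ be small and $\gamma$ large. Let $|y|\le1/2$, and suppose that, for some index $k$, the state $Z$ satisfies*

$$|\xi_j-\epsilon z_j|\le\gamma^{-2/3}\ \text{ for all }j,\qquad|\sigma_k|\le6,\qquad|\sigma_j|\le2/3\ \text{ for }j\ne k.\tag{5.1}$$

*Then $Z$ can be carried, with $l$ sheddings at rate $\theta$ on each branch, to states $(\xi_j^+,\sigma_j^+)_j$ with*

$$\sigma_k^+=y+O(\epsilon^2),\qquad|\sigma_{k-1}^+|<6,\qquad\sigma_j^+=\sigma_j+O(\epsilon^2)\ \text{ for }j\ne k-1,k,\tag{5.2}$$

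$$\xi_j^+=\begin{cases}\xi_j+O(\theta)&\text{for }j\in\{k-1,\dots,k+m-1\},\\ \xi_j-\theta\sigma_j+O(\theta\epsilon)&\text{otherwise.}\end{cases}\tag{5.3}$$

*Proof. Step* 1: *Splittings.* Since $l\ge2$, any change of a single flux belongs to $\Lambda$. Because $|\sigma_k-y|<7$, finitely many splittings lead to states in which $\sigma_k$ is replaced by $y+Rb_k(e,\mu)$, with $e\in E$ and $\mu\in\{\mu_1,\mu_2\}$. Since $|\sigma_{k-1}\cdot e|<1/\mu$, one more splitting replaces $\sigma_{k-1}$ by $\Pi_e\sigma_{k-1}\pm e/\mu$.

Let $Z'$ be one of the resulting states. As $b_k(e,\mu)\perp e$, its data in (3.2) satisfy

$$a_j=\epsilon\Pi_ez_j+O(\epsilon^4),\qquad s_{k-1}=\pm1/\mu,\qquad|s_j|\le2/3\ \text{ for }j\ne k-1.$$

*Step* 2: *An active layer.* Put $r_{k-1}=s_{k-1}$, so that $5/4<|\eta_{k-1}|<6$ and $1/|\eta_{k-1}|=\mu+O(\epsilon^2)$. Solve (3.2) successively for $j=k,\dots,k+n-2$. Three cases occur.

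(i) If $|\eta_{j-1}|<1$, then $r_j=s_j$ and $|\eta_j|<3/4$.

(ii) If $|\eta_{j-1}|>1$ and $j$ is a pause for $e$, then (4.2) with $\alpha=\gamma^{-2/3}$ gives

$$|\eta_j|\le1-\frac1{3(\gamma+1)}+O(\gamma^{-4/3})<1-\delta.$$

(iii) If $|\eta_{j-1}|>1$ and $j$ is not a pause, then (4.1) with $\alpha=2\epsilon$ gives $|\eta_j|=1+O(\epsilon^2)$.

In particular, if $j>k$ and $|\eta_{j-1}|>1$, then $1/|\eta_{j-1}|=1+O(\epsilon^2)$. In case (iii) we therefore have, more precisely,

$$|\eta_j|^2=1+\epsilon^2Q_{\bar\mu}(\Pi_ez_{j-1},\Pi_ez_j)+O(\epsilon^4),$$

where $\bar\mu=\mu$ for $j=k$ and $\bar\mu=1$ otherwise. Lemma 4.2(b) now gives $\big||\eta_j|-1\big|>\delta$. Inductively, the value $|\eta_j|=1$ never occurs.

There is a pause among $k,\dots,k+m-1$. Hence $|\eta_j|<1$ for $k+m-1\le j\le k+n-2$, and $r_j=s_j$ for $k+m\le j\le k+n-2$. Since $|\eta_{k+n-2}|<1$, equation (3.2) also holds for $j=k-1$. We have thus found an exact state $L=(\eta_j,\tau_j)_j\in Z'+\Lambda_e$.

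By Lemma 4.2(d), $\max_j|\Pi_{e'}(z_j-z_{j-1})|$ has a positive lower bound over all unit vectors $e'$. This gives the last condition in (3.1), so $L\in\mathcal K$. Moreover, (4.3) and $\theta\gamma=R/\epsilon$ yield

$$\theta\tau_k=Rb_k(e,\mu)+O(\epsilon^2),\qquad\theta\tau_j=O(\epsilon^2)\ \text{ for }j\ne k.$$

Let $Z'$ shed $L$ at rate $\theta$. The flux with index $k$ becomes $y+O(\epsilon^2)$, and the other fluxes change by $O(\epsilon^2)$. The gradient $\xi_j$ changes by $\theta(\xi_j\cdot e-r_j)e=-\theta r_je+O(\theta\epsilon)$.

*Step* 3: *Inactive layers.* Complete $e$ to an orthonormal basis, and treat the $l-1$ new basis vectors $e'$ in turn. The current state $(\tilde\xi_j,\tilde\sigma_j)_j$ satisfies $|\tilde\sigma_j\cdot e'|\le2/3+O(\epsilon^2)$ for all $j$. This includes $j=k-1$, because $e'\perp e$. Hence

$$\tilde\eta_j=\Pi_{e'}\tilde\xi_j+(\tilde\sigma_j\cdot e')e'$$

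has norm less than $3/4$. The state $(\tilde\eta_j,\tilde\eta_j)_j$ is exact, lies in $\mathcal K$ by Lemma 4.2(d), and differs from the current state by an element of $\Lambda_{e'}$. Shedding it at rate $\theta$ changes the fluxes by $O(\theta)$ and the gradients by $-\theta(\tilde\sigma_j\cdot e')e'+O(\theta\epsilon)$.

Summing the changes over the basis gives (5.2) and (5.3). ∎

By (5.3), a small flux $\sigma_j$ steers the gradient $\xi_j$, except when $j$ is one of $m+1$ indices. For $n$ much larger than $m$, the steering outweighs the exceptions.

PROPOSITION 5.2. *There are $n$ and $\gamma_0$, depending only on $l$, such that for every $\gamma\ge\gamma_0$ there is a recurrent set $V$ with $0\in\widehat V$.*

*Proof. Step* 1: *A recurrent set.* Let

$$V_0=\{Z:\ |\xi_j-\epsilon z_j|<n\theta/2\text{ for all }j,\quad|\sigma_0|<6,\quad|\sigma_j|<\epsilon\text{ for }j\ne0\}.$$

Given $Z\in V_0$, put $y_j=(\xi_j-\epsilon z_j)/(n\theta)$, so that $|y_j|<1/2$. On every branch we apply Lemma 5.1 in $2n$ rounds $i=0,\dots,2n-1$, with $k=-i$. We take $y=y_k$ in the first $n$ rounds and $y=0$ in the remaining ones.

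Fix $j=-i_0$ with $0\le i_0<n$. Then $k=j$ exactly in the rounds $i_0$ and $i_0+n$, and at the start of these rounds the $j$th flux has norm less than $6$. By (5.2) and $n\epsilon\le1$, at the start of any other round $i$ this flux equals

$$y_j+O(\epsilon)\quad\text{if }i_0<i<i_0+n,\qquad\text{and}\qquad O(\epsilon)\quad\text{otherwise.}$$

By (5.3), the $j$th gradient stays within $O(n\theta)$ of $\epsilon z_j$. This is less than $\gamma^{-2/3}$ for large $\gamma$. By induction, (5.1) holds in every round.

The first case of (5.3) applies to $j$ in only $2(m+1)$ rounds. Hence the final gradient is

$$\xi_j-n\theta y_j+O(m\theta)+O(n\theta\epsilon)=\epsilon z_j+O(\theta).$$

The constant is independent of $n$, and we fix $n$ so large that this error is less than $n\theta/2$. The final flux with index $0$ has norm less than $6$. The other final fluxes are $O(n\epsilon^2)$, and we fix $\epsilon$ so small that their norms are less than $\epsilon$. All final states then lie in $V_0$, so $V_0$ is recurrent for all sufficiently large $\gamma$.

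*Step* 2: *Symmetrization.* Orthogonal matrices $S$ act on states componentwise and preserve $\mathcal K$ and $\Lambda$. Therefore $V=\bigcup_SSV_0$ is recurrent. It contains $Z_S:=(\epsilon Sz_j,0)_j$ for every diagonal matrix $S$ with entries $\pm1$. Changing one diagonal entry of $S$ changes $Z_S$ by an element of $\Lambda$. Starting from $S=0$ and splitting one diagonal entry at a time into $\pm1$, we carry $0$ into $V$. ∎

We can now prove the main result.

THEOREM 5.3. *For every $l\ge2$ there are $n\in\mathbb N$ and $\gamma_0>0$, depending only on $l$, with the following property. Let $\gamma\ge\gamma_0$ and suppose that* **H** *holds. Then there is $r_0>0$ such that for every ball $D\subset B_{r_0}(x_0)$ there is a nonconstant sequence $\{u_k\}\subset W\setminus\{u_\gamma\}$ which satisfies, for all $k$,*

(i) *$u_{k+1}=N(u_k)$ and $u_{k+n}=u_k$;*

(ii) *$u_k=u_\gamma$ a.e. in $\Omega\setminus D$;*

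(iii) *$|\nabla u_k|\le6\varphi$ and $\big||\nabla u_k|-\varphi\big|\ge\varphi/(4\gamma)$ a.e. in $D$.*

*In particular, for all $1\le q<\infty$ and $\rho>0$ there is a nonconvergent Newton sequence with $|\nabla(u_k-u_\gamma)|_{L^q(\Omega)}<\rho$ for every $k$.*

*Proof.* Take $n$, $\gamma_0$, and $V$ from Proposition 5.2. The set $\widehat V$ is open and contains $0$. By **H** there is $r_0$ such that, on $\bar B_{r_0}(x_0)\subset\Omega$, the functions $\varphi$ and $Z_0:=(\nabla u_\gamma,\nabla u_\gamma)_j$ are continuous, $Z_0/\varphi\in\widehat V$, and $|\nabla u_\gamma|<\varphi$. On this ball $\Sigma(u_\gamma,u_\gamma)=\nabla u_\gamma$.

Since $0\in X_0$, Proposition 3.4 provides $Y\in X$ with $(Z_0+Y)/\varphi\in\overline{\mathcal K}$ a.e. in $D$. As a weak limit of test fields, $Y$ has the form $(\nabla v_j,\tau_j)_j$, where $v_j\in H_0^1(D)$ and the extension of $\tau_j$ by zero is divergence free. Set $u_j=u_\gamma+v_j$. Then

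$$\Sigma(u_{j-1},u_j)=\Sigma(u_\gamma,u_\gamma)+\tau_j\qquad\text{a.e. in }\Omega.$$

In $D$ this is the exactness of the states in $\overline{\mathcal K}$, and outside $D$ it is trivial. Taking the divergence gives $u_j=N(u_{j-1})$, which proves (i) and (ii).

Property (iii) follows from (3.1), as does the fact that the $u_j$ are not all equal. Since $N(u_\gamma)=u_\gamma$, none of them equals $u_\gamma$. Finally,

$$|\nabla(u_k-u_\gamma)|_{L^q(\Omega)}\le7|\varphi|_{L^\infty(\Omega)}|D|^{1/q},$$

and $D$ may be taken arbitrarily small. ∎

*Remark.* By (ii) and (iii), these sequences are Newton orbits for every choice of $G$ on the sphere $|\xi|=1$. They do not result from an unfavorable selection of the generalized derivative.

*Remark.* No function decreases strictly all the way around a cycle. Under the assumptions of Theorem 5.3, there is therefore no merit function, whether the energy, a residual norm, or any other, that the full Newton step strictly decreases throughout a punctured $W^{1,q}$-neighborhood of $u_\gamma$ with $q<\infty$.

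## 6. Discretization and the limiting exponent.

**6.1. Failure of mesh independence.** Let $W_h\subset W$ be finite dimensional subspaces with $\operatorname{dist}(v,W_h)\to0$ as $h\to0$ for every $v\in W$. Let $u_\gamma^h$ solve $(\mathrm P_\gamma)$ over $W_h$, and let $N_h:W_h\to W_h$ be the Galerkin version of (2.3).

COROLLARY 6.1. *Under the assumptions of Theorem* 5.3, *let $\rho>0$. For all small $h$ there are $u_0^h\in W_h$ with $0<|u_0^h-u_\gamma^h|_W<\rho$ such that the iterates $u_{k+1}^h=N_h(u_k^h)$ satisfy*

$$\inf\big\{k:\ |u_k^h-u_\gamma^h|_W\le\tfrac12|u_0^h-u_\gamma^h|_W\big\}\to\infty\qquad\text{as }h\to0.$$

*Proof.* Take a cycle from Theorem 5.3 with $q=2$, numbered so that $u_0$ is its member closest to $u_\gamma$. Choose $u_0^h\in W_h$ with $u_0^h\to u_0$. By Céa's lemma $u_\gamma^h\to u_\gamma$, so it suffices to show that $u_k^h\to u_k$ for each fixed $k$.

Suppose this holds for $k$, and choose $w^h\in W_h$ with $w^h\to u_{k+1}$. By (ii) and (iii), $T$ is continuous at $(\nabla u_k/\varphi,\nabla u_{k+1}/\varphi)$ almost everywhere. Together with $|T(\xi,\eta)|\le1+|\eta|$, this gives $\Sigma(u_k^h,w^h)\to\Sigma(u_k,u_{k+1})$ in $L^2$. Test the continuous and the discrete Newton equations with $u_{k+1}^h-w^h$. By (2.2),

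$$|u_{k+1}^h-w^h|_W\le|\Sigma(u_k^h,w^h)-\Sigma(u_k,u_{k+1})|_{L^2(\Omega)}\to0.\qquad∎$$

**6.2. The case $q=\infty$.** Theorem 5.3 does not give cycles that are close to $u_\gamma$ in $W^{1,\infty}$. When a free boundary is present, however, the Newton map admits no local estimate in that norm either. The proof uses a staircase laminate, a device due to Faraco [6].

PROPOSITION 6.2. *Let $\gamma>0$, let $\varphi$ and $\nabla u_\gamma$ be continuous in $\Omega$, and suppose that $\{|\nabla u_\gamma|<\varphi\}$ is neither empty nor all of $\Omega$. Then for all $\rho,M>0$ there is $v\in C_c^\infty(\Omega)$ with $|\nabla v|\le\rho$ such that $|\nabla(N(u_\gamma+v)-u_\gamma)|>M$ on a set of positive measure.*

*Proof. Step* 1: *A laminate.* Since $\Omega$ is connected, there are $x_1\in\Omega$, a unit vector $e$, and $d\in(0,1/2)$ such that

$$\nabla u_\gamma(x_1)=(1-d)\varphi(x_1)e,\qquad3d|\varphi|_{L^\infty(\Omega)}\le\rho.$$

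Let $c=(1+\gamma)^{1/3}$, and write $[\alpha,\beta,s]$ for the triple $(\xi,\eta,\sigma)=((1-\alpha)e,(1-\beta)e,(1-s)e)$ of old gradient, new gradient, and flux. Its defect $\sigma-\eta-\gamma T(\xi,\eta)$ vanishes if $0<\alpha<1$ and $s=\beta$, and also if $\alpha<0$ and $s=c^3\beta$. We may split $(\alpha,\beta)$ at fixed $s$, using the normal $e$. We may also split $s$ at fixed $(\alpha,\beta)$, using a normal orthogonal to $e$.

Split $[d,d,d]$ into $[0,d/c,d]$, with a small weight $t$, and a triple with defect $O(t)$. Then repeat the two splittings

$$[0,\beta,c\beta]\to[0,\beta,\beta],\ [0,\beta,c^2\beta],\qquad[0,\beta,c^2\beta]\to[0,\beta/c,c^2\beta],\ [0,c\beta,c^2\beta]$$

until a triple $[0,\beta,c\beta]$ with $\beta\ge1+2M/\nu$ is reached. Split this one into $[0,\beta,\beta]$ and $[0,\beta,c^3\beta]$. Finally, split each value $\alpha=0$ into $\pm td$ and $\mp d$, with the sign chosen so that the first triple has no defect.

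The mean square defect of the final triples is at most $Ct^2$, and those with $\beta\ge1+2M/\nu$ have total weight at least $t/C$. Here and below, $C$ does not depend on $t$.

*Step* 2: *Realization.* Nest the plane waves from the proof of Lemma 3.3 according to these splittings, rescale them to $B=B_r(x_1)$, and multiply by $\varphi(x_1)$. The map $T$ is continuous at all final triples. For sufficiently accurate waves and small $r$, we therefore obtain $v,w\in C_c^\infty(B)$ and a divergence-free $\tau\in C_c^\infty(B)^l$ with

$$|\nabla v|\le\rho,\qquad|\{|\nabla w|\ge2M\}|\ge t|B|/C,$$

$$|\Sigma(u_\gamma+v,u_\gamma+w)-\Sigma(u_\gamma,u_\gamma)-\tau|_{L^2(\Omega)}^2\le Ct^2|B|.$$

By (2.2), $|N(u_\gamma+v)-u_\gamma-w|_W^2\le Ct^2|B|$. If the assertion failed for this $v$, the left-hand side would be at least $M^2t|B|/C$. This is impossible for small $t$. ∎

## 7. Discussion and open problems.

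For large $\gamma$ and under **H**, the undamped method has no neighborhood of convergence in $H_0^1(\Omega)$, nor in $W^{1,q}$ for any finite $q$. A convergence theory in these spaces must therefore modify the iteration, for instance by damping or lifting, or use more information about the starting point than its distance from the solution.

This is compatible with the experiments in [12]. There the iteration starts from the solution for the previous penalty parameter, whereas our starting points are built from fine oscillations. We do not know whether convergence can fail for the former, or for starting points arbitrarily close to $u_\gamma$ in $W^{1,\infty}$. Proposition 6.2 shows only that such neighborhoods are not preserved. Likewise, Corollary 6.1 produces arbitrarily long stagnation of the discrete method, but no exact discrete cycles.

We have not computed $n$ or $\gamma_0$, and the range $1\le\gamma<\gamma_0$ remains open. Finally, our proof is restricted to $p=2$, while the computations in [12] use $p=3$. For $p>2$ the linearized $p$-Laplacian degenerates at small gradients, so the inactive layers of Lemma 5.1 would have to be replaced.

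## Appendix A. A sufficient condition for hypothesis H.

PROPOSITION A.1. *Let $\Omega$ be a bounded Lipschitz domain, let $f\in L^r(\Omega)$ with $r>l$, and let $\varphi\ge\nu$ be bounded and locally Lipschitz. Then* **H** *holds for every $\gamma>0$.*

*Proof.* We use the De Giorgi–Nash estimates [7, Theorems 8.24 and 8.29]. Let $A$ be bounded, measurable, and uniformly elliptic, and let $F_0\in L^{r/2}$ and $F\in L^r$. Then weak solutions of $-\operatorname{div}(A\nabla w)=F_0+\operatorname{div}F$ satisfy interior Hölder bounds in terms of these norms and $|w|_{L^2}$. Solutions in $H_0^1$ of a Lipschitz domain are continuous up to the boundary.

Let $w_h$ be a difference quotient of $u_\gamma$ in a coordinate direction $e$. Averaging $G$ along segments, as in Proposition 2.1, shows that locally

$$-\operatorname{div}(A_h\nabla w_h)=\operatorname{div}F_h,\qquad I\le A_h\le(1+\gamma)I,\qquad|F_h|\le\gamma\operatorname{Lip}\varphi+\int_0^1|f(\cdot+the)|\,\mathrm dt.$$

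Locally, $w_h$ is bounded in $L^2$ and $F_h$ in $L^r$, uniformly in $h$. Hence the $w_h$ satisfy uniform local Hölder bounds, and $u_\gamma\in C^1(\Omega)$.

Moreover, $-\operatorname{div}(a\nabla u_\gamma)=f$ with a scalar coefficient $1\le a\le1+\gamma$. Thus $u_\gamma$ is continuous on $\bar\Omega$ and vanishes on $\partial\Omega$. It therefore has an interior extremum $x_0$, and $\nabla u_\gamma(x_0)=0$. ∎
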